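# Near-Optimal Compressed Algorithm for Nonconvex Nonsmooth Distributed Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2021) proved that $N$ nodes on a fixed graph can find an $\epsilon$-stationary point of a nonconvex composite problem in $\mathcal O(\gamma\delta^{-2}\epsilon^{-2})$ rounds of compressed communication. Here $\delta$ is the accuracy of the compressor and $\gamma\ge N-1$ depends on the graph. We let the graph change arbitrarily in every round, allow a nonconvex nonsmooth term, and obtain $\tilde{\mathcal O}((\min\{\chi,N\}+\delta^{-1})\epsilon^{-2})$ rounds, where $\chi$ bounds the condition numbers of the graphs. Thus the costs of the network and of compression add, although no link is known to last for two rounds. The result requires messages of $\Omega(N^2\log N)$ bits. Its main ingredient is a network code that sums vectors without knowing the future topology. A lower bound for arbitrary message encodings shows that the rate is optimal up to logarithmic factors.

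## 1 Introduction

This paper studies the problem

$$\min_{w\in\mathbb R^n}F(w)=f(w)+h(w),\qquad f(w)=\frac1N\sum_{i=1}^Nf_i(w),\tag{1}$$

on a set of nodes $V=\{1,\dots,N\}$ with $N\ge2$. Node $i$ holds the smooth, possibly nonconvex function $f_i$. As in Chen et al. (2021), node 1 also holds the nonsmooth term $h$, which may encode a constraint or a sparsity penalty.

In round $r$ the available links form an undirected graph $G_r$ on $V$. Each node sees the labels of its current neighbors and sends each of them a message of at most $B$ bits. It does not know the later graphs. Let $\Gamma_r(U)$ be the set of nodes outside $U$ that have a neighbor in $U$ in $G_r$. We measure connectivity by an integer $1\le\kappa\le N$ such that

$$|\Gamma_r(U)|\ge\frac{\mu(U)}{\kappa},\qquad \mu(U)=\min\{|U|,N-|U|\},\qquad\text{for all }r\text{ and }U\subseteq V.\tag{2}$$

Every sequence of connected graphs satisfies (2) with $\kappa=N$.

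There are two standard ways to aggregate gradients in such a network. Gossip averages over the current links and takes about $\chi$ exchanges. Flooding delivers all $N$ gradients separately. If a message holds only a fraction $\delta$ of a vector, they take about $\chi/\delta$ and $N/\delta$ rounds per step, respectively. On a fixed graph one avoids these products by pipelining along a spanning tree, but a changing network need not contain any lasting tree. The method of Chen et al. also relies on fixed links, because each node maintains estimates of its neighbors' iterates.

This raises two questions. Must the cost of compression multiply the cost of a changing network? What is the optimal number of rounds?

We show that the costs add: $\tilde{\mathcal O}(\kappa+n/B)$ rounds per proximal gradient step suffice. We also give a deterministic version that needs only connectivity, and a lower bound that matches up to logarithms.

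## 2 Related Work

On fixed graphs without compression, Sun & Hong (2019) identified the network factor $\sqrt\chi$ for smooth nonconvex problems. With compression, Chen et al. (2021) obtained the factor $\gamma/\delta^2$ for problem (1) with convex $h$. For smooth problems, Zhao et al. (2022) and Islamov et al. (2024) obtained $\chi^3/\delta$. Yan et al. (2023) treated stochastic composite problems. Tyurin (2026) obtained near-optimal time bounds under bandwidth limits by aggregating along packed trees. His graph is fixed and known, and his lower bound covers zero-respecting methods that transmit selected coordinates.

For time-varying graphs, Scutari & Sun (2019) analyzed nonconvex composite problems. Kovalev et al. (2021) showed that the optimal network factor for gossip is $\chi$ in the strongly convex case. Huang & Yuan (2022) proved the corresponding smooth nonconvex result. These works send whole vectors.

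Our network model follows Kuhn et al. (2010), except that a node may send different messages on different links. Random linear network coding (Ho et al., 2006) spreads $k$ packets through a changing network in $\mathcal O(N+k)$ rounds (Haeupler, 2011; Haeupler & Karger, 2011). Applied to $N$ vectors of $k$ packets each, this gives $\mathcal O(Nk)$ rounds. Codes that compute sums have been studied for known networks (Rai & Dey, 2012). We compute the sum in $\tilde{\mathcal O}(N+k)$ rounds without that knowledge, and we know of no earlier result of this kind. Table 1 compares the resulting rates.

| Method | Nonsmooth term | Changing graph | Rounds divided by $L\Delta/\epsilon^2$ |
|---|---|---|---|
| Chen et al. (2021) | convex | no | $\gamma/\delta^2$ |
| Zhao et al. (2022), Islamov et al. (2024) | none | no | $\chi^3/\delta$ |
| Huang & Yuan (2022), coordinates sent in batches* | none | yes | $\chi/\delta$ |
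| Proximal gradient with coded flooding* | may be nonconvex | yes | $N/\delta$ |
| **Corollary 1** | may be nonconvex | yes | $\min\{\chi,N\}+1/\delta$ |
| **Theorem 3 (lower bound)** | convex | yes | $\min\{\chi,N\}+1/\delta$ |

Table 1: Logarithms are omitted, $L$ is the smoothness constant and $\Delta$ is the initial gap. In the last four rows a message has about $\delta n$ bits. Starred rows are direct adaptations of known methods.

Our proofs borrow several tools. Lemma 1 is the argument of Ho et al. (2006). Dutta et al. (2013) used time-expanded flows for offline token gathering. Counting small cuts before taking a union bound follows Karger (1999). The hard instance builds on the hidden chains of Carmon et al. (2020), the smooth selection of the active link in Arjevani et al. (2023), and gates on bounded blocks as in Peng et al. (2026). Its rotating hubs come from Kovalev et al. (2021) and Huang & Yuan (2022).

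## 3 Algorithm

The outer method is a rounded proximal gradient iteration. It reduces problem (1) to broadcasting and summing integer vectors. Let $\mathrm{rd}$ round each coordinate to a nearest integer, and set $\eta=\epsilon/(8N)$ and $\sigma=\eta/\sqrt n$.

**Algorithm 1: Rounded Proximal Gradient**

Start from a common point $\hat w^0=w^0$, with $z_i^{-1}=0$. For $t=0,1,\dots$:

1. Node $i$ computes $z_i^t=\mathrm{rd}(\nabla f_i(\hat w^t)/\sigma)$.
2. The network delivers $\sum_i(z_i^t-z_i^{t-1})$ to node 1, which forms $g^t=\frac\sigma N\sum_iz_i^t$.
3. Node 1 computes $w^{t+1}\in\arg\min_w\{\langle g^t,w\rangle+h(w)+L\|w-w^t\|^2\}$.
4. Node 1 broadcasts $u^t=\mathrm{rd}(L(w^{t+1}-\hat w^t)/\sigma)$. All nodes set $\hat w^{t+1}=\hat w^t+\sigma u^t/L$.
5. If $\|w^{t+1}-w^t\|\le\epsilon/(4L)$, that broadcast also tells the nodes to stop. Node 1 outputs $w^{t+1}$ and the others output $\hat w^{t+1}$.

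To implement the communication, fix

$$\ell=\lceil\log_2N\rceil,\qquad R=100\kappa\ell,\qquad m=\lfloor B/(17\ell)\rfloor,$$

and a prime $P\in[N^{16},2N^{16}]$. A *packet* is a row of $m$ symbols from $\mathbb F_P$, and it fits in one message. A *block* consists of $\kappa$ packets.

A *mixing phase* with source set $S$ lasts $R$ rounds. Each source starts with one block. Every node has $\kappa$ memory slots for its own packets and one slot for each pair (round, sender). Unused slots contain zero. In each round, every node sends each neighbor a linear combination of its current slots. There is a separate uniform coefficient for every choice of round, sender, receiver and slot, read from a shared random string.

Let $X$ stack the source blocks. At the end of the phase, node $i$ holds $K_iX$ for some matrix $K_i$. This matrix depends only on the source set, the coefficients and the graphs.

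A *broadcast* is a mixing phase with one source, whose packets begin with the rows of $I_\kappa$. A receiver reads $K_i$ from these prefixes and decodes if $K_i$ has rank $\kappa$. Several broadcasts with shorter packets can share the same messages.

**Algorithm 2: Coded Summation of Blocks $X_1,\dots,X_N$**

1. Set $S_0=V$ and $S_{\ell+1}=\{1\}$. Using shared randomness, draw independent sets $S_1,\dots,S_\ell$. The set $S_j$ contains node 1, and contains each other node independently with probability $2^{-j}$.
2. For $j=0,\dots,\ell$:
   - (a) Run a mixing phase on the blocks $X_i$, $i\in S_j$.
   - (b) All nodes simultaneously broadcast the neighbor lists they saw during (a).
   - (c) Every node computes the matrices $K_i$ and, by the same deterministic rule, solves $\sum_{i\in S_{j+1}}D_iK_i=[I_\kappa\ \cdots\ I_\kappa]$ for the matrices $D_i$.
   - (d) Each $i\in S_{j+1}$ takes $D_i(K_iX)$ as its new block.
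3. A node that fails in (b) or (c) raises a flag and continues with zeros. After the loop, flags are flooded for $R$ rounds. If there is a flag, all nodes restart from the original blocks with fresh randomness. Otherwise node 1 returns its block.

### 3.1 The intuition behind the algorithms and the flow-based framework

Step (d) preserves the sum of the blocks, since

$$\sum_{i\in S_{j+1}}D_iK_iX=\sum_{i\in S_j}X_i.\tag{3}$$

It also roughly halves the number of nodes that hold a block. No individual node has to decode a source. It is enough that the nodes of $S_{j+1}$ could decode *jointly*, because decoding is linear and each node can apply its own part of the decoder. The decoder is chosen after the graphs have been observed, so nothing has to be predicted.

Joint decoding is a flow problem. Number the rounds of a phase $1,\dots,R$. Form a network with vertices $(i,r)$ for $0\le r\le R$ and the following arcs:

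- $(i,r-1)\to(i,r)$, with infinite capacity;
- $(i,r-1)\to(k,r)$, with capacity 1, whenever $i$ and $k$ are adjacent in $G_r$;
- an arc of capacity $\kappa$ from a supersource to $(i,0)$, for each $i\in S$;
- an arc of infinite capacity from $(i,R)$ to a supersink, for each $i\in S'$.

Call $(S,S')$ *routable* if this network has a flow of value $\kappa|S|$. The following lemmas use Assumptions 2 and 3 of Section 4.2.

**Lemma 1 (The decoding bound).** *If $(S,S')$ is routable, then the stack of the matrices $K_i$, $i\in S'$, has a minor of order $\kappa|S|$ that is a nonzero polynomial of degree at most $\kappa|S|R$ in the coefficients. Hence the stack has full column rank with probability at least $1-\kappa|S|R/P$.*

The next lemma is the main step. A graph may have cuts with a single edge, yet all sources can be served at once. The reason is that there are few small cuts, and a cut that encloses many sources is very likely to enclose a sink too.

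**Lemma 2 (The flow bound).** *In any $R$ consecutive rounds:*

*(a) every pair $(\{i\},\{k\})$ is routable;*

*(b) for each $0\le j\le\ell$, the pair $(S_j,S_{j+1})$ is routable with probability at least $1-400N^{-14}$.*

**Lemma 3 (The communication bound).** *Suppose each node holds a vector in $\mathbb Z^n$ whose entries are bounded in absolute value by a commonly known integer $\Lambda\ge1$. Node 1 can obtain their exact sum in an expected number of rounds*

$$\mathcal O\Big(\ell^2\Big(\kappa+\frac nB\log(N\Lambda)\Big)\Big).$$

*Node 1 can broadcast one such vector within the same bound, even if the other nodes do not know $\Lambda$.*

The proofs are in the supplementary material.

## 4 Theoretical Analysis

### 4.1 Stationary solutions of problem (1)

Let $\partial h$ denote the Fréchet subdifferential, which is the usual one when $h$ is convex.

**Definition 1.** A point $w$ is *$\epsilon$-stationary* if $\mathrm{dist}(0,\nabla f(w)+\partial h(w))\le\epsilon$.

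**Remark 1.** Chen et al. (2021) use local copies $x=(x_1,\dots,x_N)$ and the block incidence matrix $A$ of a connected graph. They require $L\|Ax\|/\sqrt{N\lambda_2}\le\epsilon$ and $\sqrt N\|\nu\|\le\epsilon$. Here $\lambda_2$ is the smallest positive eigenvalue of $A^TA$, and $\nu$ is a subgradient in $x$ of $\frac1N\sum_if_i(x_i)+h(x_1)+y^TAx$. The outputs of Algorithm 1 also meet these conditions, for every connected graph on $V$ and a suitable $y$. This is verified in Section B.

### 4.2 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $h$ is proper and lower semicontinuous. Moreover, $F(w^0)-\inf F\le\Delta$ and $\max_i\|\nabla f_i(w^0)\|\le M_0$.

**Assumption 2.** The message size satisfies $B\ge300N^2\ell$.

**Assumption 3.** The graphs satisfy (2), and their sequence does not depend on the shared random string.

The nodes know $N$, $L$, $M_0$, $\kappa$ and $\epsilon$.

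**Remark 2.** Suppose every $G_r$ has a weighted Laplacian $\mathcal L_r$, with nonnegative edge weights, such that $\lambda_{\max}(\mathcal L_r)/\lambda_2(\mathcal L_r)\le\chi$. Normalize $\lambda_{\max}$ to 1, so that all weighted degrees are at most 1. Then

$$|\Gamma_r(U)|\ge\mathbf 1_U^T\mathcal L_r\mathbf 1_U\ge\frac{|U|(N-|U|)}{\chi N}\ge\frac{\mu(U)}{2\chi}.$$

So one may take $\kappa=\min\{N,\lceil2\chi\rceil\}$. Table 2 shows that $\kappa$ can be much smaller than $\chi$.

| Graph, relabeled arbitrarily in every round | $\chi$ | $\kappa$ |
|---|---|---|
| Ring | $N^2$ | $N$ |
| Square grid | $N$ | $\sqrt N$ |
| Complete | $1$ | $1$ |
| Star | $N$ | $N$ |

Table 2: Orders of the two network parameters.

### 4.3 The main theoretical results

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-stationary point at node 1 with probability one. Each node evaluates at most $1+64L\Delta/\epsilon^2$ gradients. The expected number of rounds is*

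$$\mathcal O\left(\log^2N\left[\Big(\kappa+\frac nB\log(Nn)\Big)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)+\frac nB\log\Big(1+\frac{M_0}\epsilon\Big)\right]\right).\tag{4}$$

**Corollary 1.** *Let $\mathcal C$ be any compressor with $\|\mathcal C(w)-w\|\le(1-\delta)\|w\|$ for all $w$, and suppose $\delta n\ge300N^2\ell$. Under Assumptions 1 and 3, the method can be run with one output of $\mathcal C$ per link, direction and round. Its expected number of rounds is*

$$\tilde{\mathcal O}\Big(\Big(\kappa+\frac1\delta\Big)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big),$$

*where one may take $\kappa=\min\{N,\lceil2\chi\rceil\}$.*

**Remark 3.** The corresponding factor in Corollary 1 of Chen et al. (2021) is $\gamma/\delta^2$. In their nonsmooth case, $\gamma$ is the largest Laplacian eigenvalue divided by the smallest eigenvalue of the Laplacian with the row and column of node 1 deleted. The numerator is at least $\deg(1)$. The all-ones vector shows that the denominator is at most $\deg(1)/(N-1)$. Their factor is therefore at least $(N-1)/\delta^2$ on every graph, while ours is $\tilde{\mathcal O}(N+1/\delta)$ on every sequence of connected graphs.

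With longer messages, randomness is unnecessary.

**Theorem 2.** *Suppose Assumption 1 holds, every $G_r$ is connected, and $B\ge200N^3\ell$. Then Algorithm 1 has a deterministic implementation whose number of rounds always satisfies (4) with $\kappa=N$. In particular, the graphs may be chosen by an adversary who sees the entire state of the network.*

For the lower bound we allow any randomized algorithm with shared randomness, arbitrary local computation and arbitrary messages of at most $B$ bits. Node $i$ accesses $f_i$ through values and gradients. Node 1 accesses $h$ through proximal points with any step size, and produces the output. The algorithm makes at most $Q$ oracle calls in total, any number of which may fall in one round. It may know all graphs in advance.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $9\le\chi\le N$, $B\ge1$, $L\Delta/\epsilon^2\ge C$ and*

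$$n\ge C\,\frac{L\Delta}{\epsilon^2}\log\frac{QL\Delta}{\epsilon^2}.$$

*There is a graph sequence with condition numbers at most $\chi$ on which the following holds. If an algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance of Assumption 1 with convex $h$ and $M_0=C\epsilon$, then on one such instance its expected number of rounds is at least*

$$c\Big(\chi+\frac nB\Big)\frac{L\Delta}{\epsilon^2}.$$

**Remark 4.** Algorithm 1 has $Q=\mathcal O(NL\Delta/\epsilon^2)$. For $\chi,N\ge9$, in high dimension and under Assumption 2, the optimal number of rounds is therefore

$$\tilde\Theta\big((\min\{\chi,N\}+n/B)\,L\Delta/\epsilon^2\big).$$

The two bounds differ by a factor $\mathcal O(\log^2N\log(Nn))$. The lower bound concerns Definition 1. We do not claim it for the criterion in Remark 1.

## 5 Conclusion

We extended the $\mathcal O(\epsilon^{-2})$ guarantee for compressed nonconvex nonsmooth optimization to arbitrarily changing networks, and determined its worst-case dependence on connectivity and message size up to logarithms.

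The results are theoretical and have costs that the method of Chen et al. does not. Messages must hold $\Omega(N^2\log N)$ bits, so the intended regime is a large model on a moderate number of nodes. Nodes need labels, send different packets to different neighbors, and store a number of packets polynomial in $N$. The coefficient table in Theorem 2 is shown to exist but is not constructed efficiently. Whether the additive rate holds for much shorter messages remains open.

# Supplementary Material

## A Proofs of the lemmas in Section 3

We use $\ell+1\le N$ and $R\le100N^2$ throughout.

### A.1 Two consequences of expansion

For a chain $\emptyset\ne U_0\subseteq\dots\subseteq U_R\ne V$, put $Y_r=U_r\setminus U_{r-1}$. Let $c_r$ be the number of edges of $G_r$ between $U_{r-1}$ and $V\setminus U_r$. Call round $r$ *fast* if $|Y_r|\ge\mu(U_{r-1})/(6\kappa)$, and *slow* otherwise.

**Lemma 4.** *At least $88\kappa\ell$ rounds are slow, and $c_r>|Y_r|$ in every slow round.*

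*Proof.* A fast round with $|U_{r-1}|\le N/2$ multiplies the size of the set by at least $1+1/(6\kappa)\ge2^{1/(6\kappa)}$. Any other fast round multiplies the size of the complement by at most $1-1/(6\kappa)\le2^{-1/(6\kappa)}$. Both sizes are monotone and lie in $[1,N]$, so there are at most $6\kappa\ell$ fast rounds of each kind. In a slow round, (2) gives

$$|Y_r|+c_r\ge|\Gamma_r(U_{r-1})|\ge\mu(U_{r-1})/\kappa>6|Y_r|.\qquad\blacksquare$$

In particular, flooding informs every node within $R$ rounds. Otherwise the informed sets would form such a chain with all $c_r=0$.

**Lemma 5.** *Let $Y\subsetneq V$, let $H$ be a largest component of $G_r-Y$, and let $Z=V\setminus(Y\cup H)$. Then $|Z|\le3\kappa|Y|$.*

*Proof.* Any union $Z'$ of components of $G_r-Y$ has $\Gamma_r(Z')\subseteq Y$, so $\mu(Z')\le\kappa|Y|$. If $|Z|\le2N/3$, take $Z'=Z$ and use $\mu(Z)\ge|Z|/2$. Otherwise $|H|<N/3$, so every component has fewer than $N/3$ nodes. Some union $Z'$ then has size in $[N/3,2N/3]$, which gives $N\le3\kappa|Y|$. ∎

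### A.2 Proof of Lemma 1

Decompose an integral flow into $\kappa|S|$ paths, and assign one original packet to each path leaving its source. No two paths share a transmission arc. For each path, select the slot at its final node in which that packet would arrive. If the path has no transmission, select the packet's original slot.

These slots give a square submatrix of the stack. Its entries are polynomials of degree at most $R$, since each round raises the degree by at most one. Choose coefficients in $\{0,1\}$ that forward each packet along its path. The submatrix then becomes a permutation matrix, so its determinant is a nonzero polynomial of degree at most $\kappa|S|R$.

By the Schwartz–Zippel lemma, a nonzero polynomial of degree $D$ over $\mathbb F_P$ vanishes at a uniform point with probability at most $D/P$. ∎

### A.3 Proof of Lemma 2

The source side of a finite cut is described by sets $U_0\subseteq\dots\subseteq U_R$ with $U_R\cap S'=\emptyset$. Its capacity is $\kappa|S\setminus U_0|+\sum_rc_r$. By the max-flow min-cut theorem, it suffices to prove

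$$\sum_{r=1}^Rc_r\ge\kappa|S\cap U_0|\tag{5}$$

whenever $S\cap U_0\ne\emptyset$. Lemma 4 applies to every such chain. It gives $\sum_rc_r\ge88\kappa\ell$, which proves (a).

For (b), write $S=S_j$, $S'=S_{j+1}$ and $q=2^{-j}$.

**Step 1: describing a slow round.** Consider a slow round $r$, and write $U=U_{r-1}$, $Y=Y_r$ and $c=c_r\ge1$. Take $H$ and $Z$ from Lemma 5, breaking ties by a fixed rule. Define

$$U'=U\cap H,\qquad W=U'\cup Z.$$

Since $|Z|\le3\kappa|Y|<|U|/2$, we have $|U'|\ge|U|-|Z|>|Z|$. Hence

$$\emptyset\ne U'\subseteq U\subseteq W,\qquad|W|\le2|U'|.\tag{6}$$

The set $Y$ has at most $c$ elements and determines $H$ and $Z$. Every edge from $U'$ to $H\setminus U'$ is counted by $c$. A nonempty subset of the connected graph $H$ is determined by its outward-oriented boundary edges. So, over all chains, the pair $(U',W)$ ranges over a family $\mathcal P_{r,c}$ with

$$|\mathcal P_{r,c}|\le(N+1)^c(N^2-N+1)^c\le N^{4c}.$$

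This family depends only on $G_r$ and $c$, and not on $S$ or $S'$.

**Step 2: a union bound.** Call a pair in $\mathcal P_{r,c}$ *bad* if

$$U'\cap S'=\emptyset\quad\text{and}\quad|(W\setminus\{1\})\cap S|\ge80c\ell.$$

Markov's inequality applied to $(5/4)^{|(W\setminus\{1\})\cap S|}$ bounds the probability of the second event by $e^{q|W|/4}(4/5)^{80c\ell}$.

If $j<\ell$, the first event is independent of the second. By (6), its probability is at most $e^{-q|U'|/2}\le e^{-q|W|/4}$. If $j=\ell$, then $q|W|\le1$. In both cases a pair is bad with probability at most $2(4/5)^{80c\ell}\le2N^{-20c}$. The probability that any bad pair exists is thus at most

$$R\sum_{c\ge1}2N^{-16c}\le400N^{-14}.$$

**Step 3: bounding the cut.** Suppose no pair is bad, and take a chain that avoids $S'$. In a slow round, $U'$ avoids $S'$, and $1\notin U$ because $1\in S'$. Hence

$$|S\cap U_0|\le|S\cap U|\le|(W\setminus\{1\})\cap S|<80\ell c_r.$$

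Summing over at least $88\kappa\ell$ slow rounds gives (5). ∎

### A.4 Proof of Lemma 3

A field symbol can store $8\ell$ bits. A node's neighbor lists for one phase take $RN$ bits, so they fit in $\kappa$ packets of $13N$ symbols. With prefixes, the $N$ broadcasts in step (b) use at most $14N^2\le m$ symbols per message.

Condition on everything before an attempt of Algorithm 2. The graphs of this attempt are then fixed and its randomness is fresh. By Lemmas 1 and 2, the three possible failures have the following probabilities:

- some pair $(S_j,S_{j+1})$ is not routable: at most $400N^{-13}$;
- some routable pair has deficient rank: at most $N\cdot\kappa NR/P\le100N^{-11}$;
- some neighbor list is not decoded: at most $N^3\cdot\kappa R/P\le100N^{-10}$.

Their sum is below $1/2$. If none occurs, every system in step (c) is solvable and no flag is raised. Whenever no flag is raised, (3) shows that the result is correct. A raised flag reaches all nodes, so they agree on whether to restart. An attempt lasts $(2\ell+3)R$ rounds, so one block is summed in $\mathcal O(\kappa\ell^2)$ expected rounds.

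To sum integer vectors, add $\Lambda$ to every entry and write the result in base $N$, using one symbol per digit. A sum of $N$ digits is below $N^2<P$, so the field sums determine the integer sums. A block holds $\kappa m=\Omega(\kappa B/\ell)$ digits. The number of blocks is therefore

$$\mathcal O\Big(1+\frac{n\log(N\Lambda)}{\kappa B}\Big),$$

which proves the first claim.

For a broadcast, use a self-delimiting encoding of length $\mathcal O(n\log(2\Lambda))$. Each block carries $\Omega(\kappa B)$ bits besides its prefixes. By Lemmas 1 and 2(a), all nodes decode it with probability at least $1-N\kappa R/P\ge1/2$. Failures are flagged and repeated as above. ∎

## B Proofs of Theorem 1, Remark 1 and Corollary 1

**Theorem 1.** We have $h\ge\inf F-f$, and $f$ has a quadratic upper bound with leading coefficient $L/2$. The objective in step 3 is therefore coercive and lower semicontinuous, so it has a minimizer. Rounding gives

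$$\|\hat w^t-w^t\|\le\frac{\eta}{2L},\qquad\|g^t-\nabla f(w^t)\|\le\eta.$$

Put $d^t=w^{t+1}-w^t$. Comparing $w^{t+1}$ with $w^t$ in step 3 and using smoothness yields

$$F(w^{t+1})\le F(w^t)-\frac L2\|d^t\|^2+\eta\|d^t\|.$$

In a nonfinal iteration, $\eta\le\epsilon/16\le L\|d^t\|/4$. So $F$ decreases by at least $L\|d^t\|^2/4\ge\epsilon^2/(64L)$. There are at most $64L\Delta/\epsilon^2$ such iterations, and their squared step lengths sum to at most $4\Delta/L$.

In the final iteration, $\zeta=-g^t-2Ld^t$ belongs to $\partial h(w^{t+1})$, and

$$\|\nabla f(w^{t+1})+\zeta\|\le3L\|d^t\|+\eta\le\tfrac34\epsilon+\eta\le\epsilon.\tag{7}$$

It remains to count rounds. For the first sum take $\Lambda=\lceil M_0/\sigma\rceil+1$. Afterwards,

$$\|u^t\|\le\sqrt n\,(1+L\|d^t\|/\eta),\qquad\|z_i^{t+1}-z_i^t\|_\infty\le\|u^t\|+1.$$

So $\Lambda_t=\lceil\|u^t\|\rceil+1$ serves for the broadcast of $u^t$ and for the next sum, by which time all nodes know it. It satisfies

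$$\log(N\Lambda_t)=\mathcal O\big(\log(Nn)+L^2\|d^t\|^2/\epsilon^2\big).$$

The sums are exact, so the iterates do not depend on the random string. Adding the bounds of Lemma 3 gives (4). ∎

**Remark 1.** Let $x$ collect the outputs. Then $\|Ax\|\le\sqrt N\eta/(2L)$. Every connected graph has $\lambda_2\ge N^{-2}$, so the consensus residual is at most $N\eta/2\le\epsilon$.

By (7), the vector $\bar\nu=\frac1N\sum_i\nabla f_i(x_i)+\zeta$ has norm at most $\frac34\epsilon+\frac32\eta\le\epsilon$. The range of $A^T$ consists of all vectors whose blocks sum to zero. We can therefore choose $y$ so that every block of $\nu$ equals $\bar\nu/N$. Then $\sqrt N\|\nu\|=\|\bar\nu\|\le\epsilon$. ∎

**Corollary 1.** The balls of radius $1-\delta$ around the points $\mathcal C(w)$, $\|w\|\le1$, cover the unit ball. Comparing volumes shows that there are at least $(1-\delta)^{-n}\ge2^{\delta n}$ distinct such points, and infinitely many if $\delta=1$. Fix a table of $2^{\lfloor\delta n\rfloor}$ inputs with distinct outputs. One compressed vector then conveys $B=\lfloor\delta n\rfloor$ bits. Apply Theorem 1 and Remark 2. ∎

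## C Proof of Theorem 2

Set $\kappa=N$. Choose a prime $2^{B-1}<P<2^B$, and let a packet be a single symbol. After each mixing phase, the nodes flood its adjacency table uncoded. The table has $RN^2\le B$ bits, so this takes at most $N$ rounds. We now remove the two random choices.

**The sinks.** We claim that for any $R$ connected graphs and any $S\ni1$, there is a routable pair $(S,S')$ with $1\in S'$ and $|S'|-1\le(|S|-1)/2$.

Form $S'$ by keeping node 1 and keeping each other node of $S$ independently with probability $1/4$. By Markov's inequality, the size condition holds with probability at least $1/2$.

A connected graph has at most $N^{2c}$ vertex sets with exactly $c\ge1$ boundary edges. If such a set contains at least $80c\ell$ nodes of $S$, it avoids $S'$ with probability at most $(3/4)^{80c\ell}\le N^{-20c}$. The union bound over all these sets and all rounds is at most $2RN^{-18}<1/2$. So some $S'$ satisfies the size condition and meets all these sets.

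In any chain avoiding $S'$, at least $R-N$ rounds have $U_r=U_{r-1}$. In these rounds $c_r$ counts all boundary edges of $U_r$, so $c_r\ge|S\cap U_0|/(80\ell)$. Since $R-N\ge80N\ell$, inequality (5) holds, and the claim follows.

A mixing phase does not use its sink set. The nodes can therefore select the first valid $S'$ in a fixed order after they have learned the graphs. After at most $\ell$ phases only node 1 remains.

**The coefficients.** There are at most $2^{RN^2+2N}$ triples consisting of a graph sequence and a routable pair. Multiply their polynomials from Lemma 1. The product is nonzero and has degree at most $N^2R\,2^{RN^2+2N}$. This is less than $P$ because $B\ge2RN^2$. Hence one coefficient table makes all these polynomials nonzero, and we use it in every phase. By Lemma 2(a) it also serves for broadcasts, which need no prefixes because the graphs are flooded afterwards.

**The payload.** Give each base-$N$ digit $2\ell$ binary positions, and pack $\lfloor(B-1)/(2\ell)\rfloor$ digits into a symbol. Adding $N$ such symbols causes no carry between digits and no reduction modulo $P$. A block again holds $\Omega(\kappa B/\ell)$ digits. Lemma 3 thus holds deterministically, and Section B applies unchanged. ∎

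## D Proof of Theorem 3

In this section $C$ denotes absolute constants that may differ between occurrences. The instance has $T$ stages. In each stage node 1 must learn a new direction in dimension at least $n/2$ from the other nodes.

### D.1 The instance

Write $w=(y_1,\dots,y_T,z)$, where $y_t\in\mathbb R^{d'}$ with $d'=\lfloor n/(2T)\rfloor$, and $z\in\mathbb R^d$ with $d=n-Td'\ge n/2$. Let $\Omega$ be the product of the unit balls of these blocks, and let $w^0=0$.

Draw independent uniform unit vectors $e_t\in\mathbb R^{d'}$ and $v_t\in\mathbb R^d$. Call the draw *valid* if the matrix $[v_1\cdots v_T]$ has operator norm at most 2. For $d\ge CT$ this has probability at least $0.99$. Indeed, a standard Gaussian $d\times T$ matrix has norm at most $\sqrt d+\sqrt T+x$ with probability at least $1-e^{-x^2/2}$, and its column norms concentrate around $\sqrt d$.

Fix a smooth radial map $\rho$ that is the identity near the unit ball, satisfies $\|\rho\|\le2$, and has first and second derivatives bounded independently of the dimension. Multiplying the identity by a smooth cutoff gives such a map. Fix also a smooth nondecreasing function $\beta$ that equals 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. Since $\beta\ge0$ and $\beta''$ is bounded, $(\beta')^2\le C\beta$.

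Set $s_t=\langle e_t,\rho(y_t)\rangle$, $b_t=\beta(s_t)$, $b_0=1$ and $a_0=2+4\max\beta'$. Define

$$a(s)=\sum_{t=1}^Tb_{t-1}\prod_{k=t}^T(1-b_k)\,v_t,\qquad\phi(w)=-\langle a(s),\rho(z)\rangle,$$

$$\psi(w)=-\frac1{80}\sum_{t=1}^T\big(\langle v_t,z\rangle-\tfrac12\big)_+^2s_t-a_0\sum_{t=1}^T\big(s_t-\tfrac14\big)_+^2.$$

Let $\iota_\Omega$ be the convex indicator of $\Omega$, and put $\epsilon_0=1/2000$.

**Lemma 6.** *There is an absolute constant $C_0$ such that, for every valid draw:*

*(a) $\nabla\phi$ is $C_0$-Lipschitz on $\mathbb R^n$, and $\nabla\psi$ is $C_0$-Lipschitz on $\Omega$;*

*(b) $\phi+\psi$ vanishes at 0 and is at least $-C_0T$ on $\Omega$;*

*(c) every $\epsilon_0$-stationary point of $\phi+\psi+\iota_\Omega$ has $s_T>3/4$.*

*Proof.* (a) Consider independent trials with success probabilities $b_1,\dots,b_T$. Let $J$ be the index of the last success, with $J=0$ if there is none. With $v_{T+1}=0$ we have $a(s)=\mathbb E\,v_{J+1}$. Hence $\|a\|\le1$ and

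$$\frac{\partial a}{\partial b_k}=\prod_{j>k}(1-b_j)\,\xi_k,$$

where $\|\xi_k\|\le2$ and $\xi_k$ depends only on $b_1,\dots,b_{k-1}$. It follows that

$$\sum_k\|\partial_{s_k}a\|^2\le C\sum_kb_k\prod_{j>k}(1-b_j)\le C,$$

$$\sum_{k<l}\|\partial_{s_k}\partial_{s_l}a\|^2\le C\sum_{k<l}b_kb_l\prod_{j>k,\,j\ne l}(1-b_j)\le C.$$

The last inequalities hold because the summands are probabilities of disjoint events, which specify the last success and the last two successes, respectively. Also $\|\partial_{s_k}^2a\|\le C$ for each $k$.

Thus $\langle a(s),z'\rangle$ has bounded gradient and bounded Hessian operator norm for $\|z'\|\le2$. Composing with $\rho$ in each block multiplies this Hessian by bounded Jacobians and adds a bounded block-diagonal term. This proves the claim for $\phi$.

On $\Omega$, the function $\psi$ is a sum of copies of one bivariate function of $(\langle v_t,z\rangle,s_t)$, whose gradient is Lipschitz on $[-1,1]^2$. The linear map from $w$ to all these pairs has norm at most 2. This proves the claim for $\psi$.

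(b) This follows from $|\phi|\le1$ on $\Omega$ and the formula for $\psi$.

(c) The normal cone $\mathcal N(y)$ of the unit ball satisfies

$$\mathrm{dist}(p,\mathcal N(y))^2\ge\|p\|^2-\langle p,y\rangle_+^2.\tag{8}$$

On $\Omega$ we have $-\nabla_{y_t}(\phi+\psi)=\lambda_te_t$, where

$$\lambda_t=\langle\partial_{s_t}a,z\rangle+\tfrac1{80}\big(\langle v_t,z\rangle-\tfrac12\big)_+^2+2a_0\big(s_t-\tfrac14\big)_+.$$

The first term has absolute value at most $2\beta'(s_t)$. If $s_t\in[1/2,3/4]$, then $\lambda_t\ge1$, and (8) gives a residual above $1/2$. So at an $\epsilon_0$-stationary point no $s_t$ lies in this interval, and every $b_t$ is 0 or 1.

Suppose $b_T=0$, and let $t-1$ be the last index with $b_{t-1}=1$. Then $a(s)=v_t$, and validity gives $\|\nabla_z\psi\|\le4/40$. Hence $\mathrm{dist}(v_t,\mathcal N(z))\le0.1+\epsilon_0$, and (8) gives $\langle v_t,z\rangle\ge3/4$. Since $s_t<1/2$, we get $\lambda_t\ge1/1280$. By (8), the residual in block $y_t$ is at least $\sqrt{3/4}/1280>\epsilon_0$, a contradiction. ∎

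Given $V^*\subseteq V\setminus\{1\}$ with $|V^*|\ge N/2$, set

$$f_i=\frac{N}{|V^*|}\mathbf 1_{\{i\in V^*\}}\,\phi-\frac{C_0}2\|w\|^2,\qquad h=\psi+\frac{C_0}2\|w\|^2+\iota_\Omega.$$

For a valid draw, $h$ is closed and convex, each $f_i$ is $3C_0$-smooth, and $F=\phi+\psi+\iota_\Omega$.

Now replace the argument $w$ by $w/\omega$, where $\omega=3C_0\epsilon/(L\epsilon_0)$, and multiply all functions by $L\omega^2/(3C_0)$. The smoothness constant becomes $L$ and the tolerance $\epsilon_0$ becomes $\epsilon$. The initial gradients have norm at most $2\epsilon/\epsilon_0$. The gap is at most $\Delta$ for

$$T=\Big\lfloor\frac{\epsilon_0^2L\Delta}{3C_0^2\epsilon^2}\Big\rfloor.$$

We continue in the unscaled variables.

### D.2 The networks

We define two networks, each with an integer $\theta\ge0$.

*A narrow link.* Nodes $2,\dots,N$ form a clique with edge weights $1/(N-1)$. Node 1 is joined only to node 2, with weight 1. The largest Laplacian eigenvalue is at most 3. If $\bar x$ is the mean of $x$ over the clique, then

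$$\sum_i(x_i-\bar x)^2\le3\sum_{i\ge2}(x_i-\bar x)^2+2(x_1-x_2)^2\le3x^T\mathcal Lx.$$

So the condition number is at most 9. Take $V^*=V\setminus\{1\}$ and $\theta=\lfloor d/(16(B+1))\rfloor$.

*Rotating hubs.* Take $\theta=\lfloor\chi/6\rfloor$ disjoint groups of $\lceil N/\chi\rceil$ nodes, none containing node 1. They contain at most $N/3$ nodes in total. The groups serve as hubs in cyclic order, one group per round. Each current hub is adjacent to all other nodes, and there are no further edges. The nonzero Laplacian eigenvalues are $N$ and $\lceil N/\chi\rceil$, so the condition number is at most $\chi$. Let $V^*$ consist of the nodes other than node 1 that belong to no group.

Use the network with the larger $\theta$. Then $\theta+1=\Omega(\chi+n/B)$.

### D.3 Every stage is long

Let $I_t$ be the instance with $e_t,\dots,e_T$ replaced by zero, so that $I_{T+1}$ is the true instance. In $I_t$, the function $h$ depends only on $(e_k,v_k)_{k<t}$. The functions $f_i$ with $i\in V^*$ depend only on these vectors and on $v_t$.

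Define a *modified run* with a counter $t$, initially 1. All queries are answered using $I_t$, with ties in proximal problems broken lexicographically. If $t\le T$ and a proximal answer has $\langle v_t,z\rangle\ge1/2$, discard it, increase $t$, and answer the query again. Stage $t$ is the part of the run in which the counter equals $t$.

We use the bound $\mathbb P(\langle e,p\rangle\ge x)\le e^{-Dx^2/2}$ for a uniform unit vector $e\in\mathbb R^D$, a fixed $p$ with $\|p\|\le1$, and $x>0$.

**The two runs agree.** Points produced while the counter is at most $k$ do not depend on $e_k$. Points produced while it is less than $k$ do not depend on $v_k$. Hence, except with probability $2(Q+1)Te^{-d'/128}\le0.01$, the following hold in every stage $t$:

- all gradient query points, accepted proximal answers and the output have $s_k<1/4$ for every $k\ge t$;
- all accepted proximal answers have $\langle v_k,z\rangle<1/2$ for every $k\ge t$.

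For $k=t$, the second statement is the acceptance rule.

On this event, the queried function of $I_t$ coincides with the true function near each gradient query point and each accepted proximal answer. So values and gradients agree. An accepted proximal answer is a local minimizer of the true proximal problem. For a valid draw that problem is strongly convex, so the answer is its unique minimizer. The modified run is then the true run. By Lemma 6(c), it can succeed only after completing all $T$ stages.

**Each completed stage contains more than $\theta$ message exchanges.** Condition on the algorithm's randomness and on $(e_k,v_k)_{k<t}$. This fixes the state of all nodes at the start of stage $t$, while $v_t$ remains uniform. During the stage, the oracles of node 1 do not depend on $v_t$. Its proximal answers are thus determined by the messages it receives.

With the narrow link, node 1 can receive at most $2^{(B+1)\theta}\le2^{d/16}$ different message sequences in $\theta$ exchanges.

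With rotating hubs, it can receive only one sequence. Each group serves once in $\theta$ consecutive exchanges. Node 1 and the groups that have not yet served hear only from the current hubs, whose messages are formed before that exchange. By induction, none of these messages depends on $v_t$.

In both cases, the proximal answers computed before exchange $\theta+1$ of the stage lie in a set of at most $Q2^{d/16}$ points of $\Omega$ that does not depend on $v_t$. The probability that the stage ends this early is at most

$$Q\,2^{d/16}e^{-d/8}\le Qe^{-d/16}.$$

By the assumption on $n$, the sum of these probabilities over all stages is at most $0.01$.

**Completing the proof.** With probability at least $0.99\cdot\frac23-0.02>\frac12$, the draw is valid and the true run lasts at least $T(\theta+1)$ rounds. Some valid instance therefore has expected running time at least

$$\frac{T(\theta+1)}2=\Omega\Big(\Big(\chi+\frac nB\Big)\frac{L\Delta}{\epsilon^2}\Big).\qquad\blacksquare$$
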